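# On the tails of prediction errors in regression models with possibly nonstationary regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A unit root in the regressor doubles the term of order $1/n$ in the final prediction error of the least squares predictor. We ask whether it also makes large prediction errors more likely, and show that, up to a power of the threshold, it does not. For Gaussian regressors generated from a zero initial state by any non-explosive linear system, the normalized prediction error exceeds $u$ with probability $u^{O(1)}e^{-nI(u/n)}$, where $I$ is one explicit function. The bounds are two-sided and hold in finite samples, uniformly over the roots of the system and over the correlation between its innovations and the disturbances. For a single integrated regressor we also find the exact tail of the limit law. The correlation changes this tail by a factor of at most 1.31, whereas it can halve the tail exponent of the least squares estimate.

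## 1. Introduction

Consider the stochastic regression model

$$y_t=\beta'x_{t-1}+\varepsilon_t, \tag{1.1}$$

in which $\beta\in\mathbb R^p$ is unknown and

$$x_t=\sum_{j=0}^{t-1}\Psi_j\xi_{t-j},\qquad \varepsilon_t=\sigma\,\iota'\xi_t . \tag{1.2}$$

Here $x_0=0$, $\sigma>0$, the $\xi_t$ are independent standard normal vectors, and $\iota$ is a unit vector. Any contemporaneous correlation between $\varepsilon_t$ and the innovation of $x_t$ is therefore allowed, and autoregressions are included. We work under one of two conditions.

**(R)** $\Psi_j=B_1\Phi^jB_2$, where $\Phi$ is a $q\times q$ matrix of spectral radius at most one, and no $a\ne0$ satisfies $a'\Psi_j=0$ for all $j$.

**(U)** $p=1$ and $x_t=x_{t-1}+\sum_{j=0}^{t-1}c_j\omega_{t-j}$, where $\omega_t$ is a fixed nonzero linear function of $\xi_t$, $\sum|c_j|<\infty$ and $\sum c_j\neq0$.

Condition (R) covers stable, nearly integrated and cointegrated ARMA regressors, with unit roots of any frequency and multiplicity. Condition (U) is the Gaussian case of the model of Ing and Sin [12].

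Let $\hat\beta_n$ be the least squares estimate based on $(y_{t+1},x_t)$, $t=1,\dots,n-1$, and let $\hat y_{n+1}=x_n'\hat\beta_n$. Then

$$y_{n+1}-\hat y_{n+1}=\varepsilon_{n+1}-\frac{\sigma D_n}{\sqrt n},\qquad D_n=\frac{\sqrt n}{\sigma}\,x_n'(\hat\beta_n-\beta). \tag{1.3}$$

We call $D_n$ the normalized prediction error (NPE). The final prediction error equals $\sigma^2(1+ED_n^2/n)$.

Building on Wei [17] and Ing [10], Ing and Sin [12] proved that $ED_n^2\to2$ for an integrated regressor, against $1$ for a stationary one. They also found that this limit does not involve the correlation between $\varepsilon_t$ and $\omega_t$, although the mean squared error of $\hat\beta_n$ does. Mean squared prediction errors have since been obtained for higher order and nearly unstable autoregressions [8, 11, 13]. Phillips [14] approximated the distribution of the forecast in the stationary AR(1) model.

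The tail results known to us concern $\hat\beta_n-\beta$. They include large and moderate deviation principles [3, 4, 5, 18], whose rate functions vary with the roots, and finite sample upper bounds [1, 6, 9, 15, 16]. They do not determine the tail of $D_n$, because $x_n$ and $\hat\beta_n$ come from the same realization and remain dependent in the limit.

This article asks how the roots and the correlation affect the probability that $D_n$ is large. Define

$$I(x)=\int_0^x\Big(\sqrt{1+t^2/4}-t/2\Big)\,dt,\qquad I_n(u)=nI(u/n), \tag{1.4}$$

so that $u-u^2/(4n)\le I_n(u)\le u$. Our main result is that under (R), for $u\ge2$ and $n\ge C\log u$,

$$u^{-C}e^{-I_n(u)}\le P(|D_n|>u)\le u^{C}e^{-I_n(u)}, \tag{1.5}$$

where $C$ depends only on $p$ and $q$. Thus every regressor in the class gives the same tail as a single i.i.d. regressor independent of the disturbances, up to a power of $u$.

Section 2 develops inequalities that hold for an arbitrary filter in (1.2). Section 3 uses them to prove (1.5) and its logarithmic counterpart under (U). Section 4 gives the exact tail of the limit law found in [12] and contrasts it with that of the estimate.

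## 2. Exponential inequalities for the NPE

We may take $\sigma=1$. Write $|a|_B^2=a'Ba$ and

$$A=\sum_{t=1}^{n-1}x_tx_t',\quad A_+=A+x_nx_n',\quad \Gamma=EA_+,\quad M=\sum_{t=1}^{n-1}x_t\varepsilon_{t+1}.$$

In this section we assume only (1.1), (1.2), and that $A$ is almost surely invertible. Put $Q=M'A^{-1}M$, and let $h_n=x_n'A_+^{-1}x_n$ be the leverage of $x_n$. We study $D_n=\sqrt n\,x_n'A^{-1}M$ through

$$J=\frac Q2-\frac n2\log(1-h_n). \tag{2.1}$$

For $a,b\in\mathbb R^p$ and $0\le h<1$, set $\theta_h=\{n/(1-h)\}^{1/2}$ and

$$f(a,b,h)=a'M-\tfrac12|a|_A^2+\theta_hb'x_n-\tfrac12|b|_{A_+}^2-\tfrac12\theta_h^2h-\tfrac n2\log(1-h). \tag{2.2}$$

Completing the squares gives, with $z=(1-h_n)/(1-h)$,

$$2\{J-f(a,b,h)\}=|a-A^{-1}M|_A^2+|b-\theta_hA_+^{-1}x_n|_{A_+}^2+n(z-1-\log z). \tag{2.3}$$

In particular $J=\max f$. The first lemma is deterministic.

**Lemma 1.** *(i) $I_n(|D_n|)\le J$.*

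*(ii) If $J-f(a,a,h)\le d\le n/48$ for some $a$ and $h$, then $I_n(\max\{D_n,0\})\ge J-54d$.*

*Proof.* From (1.4), $I(2\sinh t)=t+(1-e^{-2t})/2$ and $I'(2\sinh t)=e^{-t}$. Hence $I$ is increasing and concave, and

$$|I''(x)|\le\min\{1/2,\,x^{-2}\},\qquad I(x)\le\tfrac12+\log(1+x). \tag{2.4}$$

At $u_*=nh_n/\sqrt{1-h_n}$ we have $I_n(u_*)=\frac n2\{h_n-\log(1-h_n)\}$ and $I_n'(u_*)=\sqrt{1-h_n}$.

Let $b_*=\{n(1-h_n)\}^{1/2}A^{-1}x_n$ and $\Delta=|A^{-1}M-b_*|_A^2$. Since $A_+^{-1}x_n=(1-h_n)A^{-1}x_n$, we get $|b_*|_A^2=nh_n$ and $M'b_*=\sqrt{1-h_n}\,D_n$. Expanding $\Delta$ now yields

$$J=I_n(u_*)+I_n'(u_*)(D_n-u_*)+\Delta/2. \tag{2.5}$$

Concavity gives (i) when $D_n\ge0$. Otherwise replace $M$ by $-M$.

For (ii), note that $\theta_hA_+^{-1}x_n=\sqrt z\,b_*$ and

$$|\sqrt z\,b_*-b_*|_A^2\le n(\sqrt z-1)^2\le n(z-1-\log z).$$

So (2.3) with $b=a$ and the triangle inequality give $\Delta\le6d\le n/8$.

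If $\Delta\ge nh_n/4$, then $h_n\le1/2$ and $Q\le2\Delta+2nh_n\le10\Delta$. Hence $J\le5\Delta+nh_n\le9\Delta\le54d$, and the claim is trivial.

If $\Delta<nh_n/4$, the Cauchy–Schwarz inequality gives $(D_n-u_*)^2\le\Delta nh_n/(1-h_n)$, and so $D_n\ge u_*/2$. By (2.4), (2.5) and Taylor's formula,

$$J-I_n(D_n)\le\frac\Delta2+\Delta\min\Big\{\frac{h_n}{4(1-h_n)},\frac2{h_n}\Big\}\le5\Delta\le 30d .\qquad\square$$

The next lemma is the main step. Let $H_a$ be the matrix with rows $(a'\Psi_{t-1},\dots,a'\Psi_{t-n})$, $t=n,\dots,2n$. It maps $(\xi_1,\dots,\xi_n)$ to the conditional means of $a'x_n,\dots,a'x_{2n}$. Define

$$L(a)=\log\det(\mathrm{Id}+H_aH_a'),\qquad \Lambda(\tau)=\sup\{L(a):|a|_\Gamma^2\le\tau\}.$$

**Lemma 2.** *(i) For all $a,b,h$ and $0<\delta\le1$,*

$$2\log E\exp\{f(a,b,h)-\delta|a|_A^2/2\}\le L(2a/\sqrt\delta)+L(2b/\sqrt\delta). \tag{2.6}$$

*(ii) There is a continuous function $h(\cdot)$ with values in $[0,1)$ such that $E\exp f(a,a,h(a))\ge1$ for all $a$.*

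*Proof.* Fix $0\le\delta\le1$ and put

$$\eta_t=\xi_t-\iota\,a'x_{t-1},\qquad w_t=(b'x_t,\ \sqrt\delta\,a'x_{t-1})'.$$

Let $S_k$ be the matrix of $\sum_{t\le k}(|\eta_t|^2+|w_t|^2)$ as a quadratic form in $(\xi_1,\dots,\xi_k)$. Let $F_k=\log\det S_k$, with $F_0=0$. Denote by $V_k$ the covariance matrix of $w_k$ when $(\xi_1,\dots,\xi_k)$ has the law $N(0,S_k^{-1})$, and by $v$ the upper left entry of $V_n$. For $\xi=(\xi_1,\dots,\xi_n)$,

$$|\xi|^2-\xi'S_n\xi=2a'M-(1+\delta)|a|_A^2-|b|_{A_+}^2 .$$

A Gaussian integration therefore shows that the left side of (2.6) equals

$$\theta_h^2(v-h)-n\log(1-h)-F_n. \tag{2.7}$$

We claim that

$$F_k-F_{k-1}=-\log\det(\mathrm{Id}-V_k),\quad\text{and this is nondecreasing in }k. \tag{2.8}$$

The map from the $\xi_t$ to the $\eta_t$ is causal and time invariant, with Jacobian one. Hence $w_t=\sum_{j<t}G_j\eta_{t-j}$ for some matrices $G_j$. On an auxiliary probability space let the $\eta_t$ be i.i.d. standard normal, and let $Y_t=w_t+\nu_t$, where the $\nu_t$ are further independent standard normal vectors.

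Sylvester's determinant identity gives $F_k=\log\det\operatorname{Cov}(Y_1,\dots,Y_k)$. Thus

$$F_k-F_{k-1}=\log\det(\mathrm{Id}+\Pi_k),\qquad \Pi_k=\operatorname{Cov}(w_k\mid Y_1,\dots,Y_{k-1}).$$

The law $N(0,S_k^{-1})$ is the conditional law given $Y_1=\dots=Y_k=0$, so $\mathrm{Id}-V_k=(\mathrm{Id}+\Pi_k)^{-1}$. In particular $0\le v<1$. By time invariance,

$$\Pi_{k+1}\ge\operatorname{Cov}(w_{k+1}\mid\eta_1,Y_1,\dots,Y_k)=\Pi_k .$$

This proves (2.8).

To prove (ii), take $\delta=0$, $b=a$ and $h(a)=v$. By (2.8), $F_n\le-n\log(1-v)$, so (2.7) is nonnegative.

To prove (i), use (2.8) in the other direction:

$$-n\log(1-v)\le n(F_n-F_{n-1})\le F_{2n}-F_n .$$

With $z=(1-v)/(1-h)$, the expression (2.7) is then at most

$$n(1-z+\log z)+F_{2n}-2F_n\le F_{2n}-2F_n .$$

The two diagonal blocks of $S_{2n}$ are $S_n+K$ and $S_n$. Here $K$ is the matrix of

$$\sum_{t=n+1}^{2n}\{(1+\delta)(a'x_{t-1})^2+(b'x_t)^2\}\quad\text{evaluated at }\xi_{n+1}=\dots=\xi_{2n}=0,$$

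so $K\le2H_a'H_a+H_b'H_b$. Also $S_n\ge(\delta/2)\mathrm{Id}$, because $|\xi_t|^2\le2|\eta_t|^2+2(a'x_{t-1})^2$. Fischer's inequality now gives

$$F_{2n}-2F_n\le\log\det\{\mathrm{Id}+4\delta^{-1}(H_a'H_a+H_b'H_b)\}.$$

Finally, $X\mapsto\log\det(\mathrm{Id}+X)$ is subadditive on nonnegative definite matrices, and (2.6) follows. $\square$

**Remark 1.** For $b=0$ and $h=0$, $e^f$ is the exponential martingale on which the bounds in [1, 6, 9] rest. Lemma 2 says that the terminal value $\sqrt n\,x_n$ can be treated almost as a second martingale, orthogonal to $M$ and with essentially the same quadratic variation. The cost is the term $L$, which is only logarithmic when $H_a$ has bounded rank. The monotonicity of $\Pi_k$ is a classical property of the Kalman filter started from a known state [2].

We now pass from $f$ to $J$. For $R\ge1$ let $\mathcal G_R=\{R^{-1}\Gamma\le A\le A_+\le R\Gamma\}$.

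**Lemma 3.** *For $s\ge1$, $R\geq 1$ and $0<\delta\le1$,*

$$P(s<J\le s+1,\ \mathcal G_R)\le25s\,(25R^2s)^p\exp\{-s+5\delta s+\Lambda(16Rs/\delta)\}. \tag{2.9}$$

*Proof.* The ball $\{|a|_\Gamma^2\le4Rs\}$ contains an $R^{-1/2}$-net $\mathcal N$ for $|\cdot|_\Gamma$ with at most $(5R\sqrt s)^p$ points.

On the event in (2.9), both $Q$ and $-n\log(1-h_n)$ are at most $4s$. Take $h=1-e^{-k/n}$ with $k=\lfloor-n\log(1-h_n)\rfloor$. There are at most $5s$ possible values of $k$. Since $e^{-1/n}<z\le1$, the last term of (2.3) is at most one.

The vectors $A^{-1}M$ and $\theta_hA_+^{-1}x_n$ have squared $A$-norms $Q\le 4s$ and $znh_n\le4s$, so both lie in the ball. Choose $a,b\in\mathcal N$ nearest to them. The other two terms of (2.3) are then at most one each. Hence $f(a,b,h)>s-3/2$ and $|a|_A^2\le(2\sqrt s+1)^2\le9s$.

Apply Markov's inequality and (2.6) to each triple $(a,b,h)$, and sum. $\square$

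For the lower bound we change the measure. The next lemma keeps the resulting loss polynomial.

**Lemma 4.** *Let $P=N(0,\mathrm{Id})$ and $\tilde P=N(\mu,\Sigma)$ with $0<\Sigma\le2\,\mathrm{Id}$. Let $\ell=\log(d\tilde P/dP)$, and suppose that $s=\tilde E\ell\ge1$. Then $P(\ell>s)\ge c_*s^{-2}e^{-s}$ for an absolute constant $c_*>0$.*

*Proof.* We may assume $\Sigma=\operatorname{diag}(\lambda_i)$. Then

$$2s=\sum(\mu_i^2+\lambda_i-1-\log\lambda_i). \tag{2.10}$$

Under $\tilde P$,

$$X=\ell-s=\sum\{\alpha_i(Z_i^2-1)+\gamma_iZ_i\},$$

with $\alpha_i=(\lambda_i-1)/2$, $\gamma_i=\mu_i\sqrt{\lambda_i}$ and independent standard normal $Z_i$. Since $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$ on $(0,2]$, the variance $V=\sum(2\alpha_i^2+\gamma_i^2)$ satisfies $0<V\le4s$.

The fourth cumulant of $X$ is $48\sum\alpha_i^2(\alpha_i^2+\gamma_i^2)\le12V^2$. So $\tilde EX^4\le15V^2$, and Hölder's inequality gives $\tilde E|X|\ge(V/15)^{1/2}$. As $X$ is centered, the Cauchy–Schwarz inequality shows that $\{X>0\}$ and $\{X<0\}$ each have probability at least $1/60$.

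Put $\pi_0=\tilde P(0<X\le1)$. If $\pi_0\le1/120$, then $\min\{\max(X,0),1\}$ has variance at least $1/7200$. By the Gaussian Poincaré inequality, this variance is at most

$$\tilde E\{|\nabla X|^2;\,0<X\le1\}\le(\pi_0\,\tilde E|\nabla X|^4)^{1/2}\le(12V^2\pi_0)^{1/2}.$$

The last step holds because $\nabla X$ is a Gaussian vector with $\tilde E|\nabla X|^2\le2V$. In either case $\pi_0$ is at least a constant multiple of $s^{-2}$. Since $P(\ell>s)\ge e^{-s-1}\pi_0$, the lemma follows. $\square$

**Lemma 5.** *Let $u\ge2$, $0<d\le n/48$ and $s=I_n(u)+54d$. Then*

$$P(D_n>u)\ge c_*s^{-2}e^{-s}-P(J>s+d). \tag{2.11}$$

*Proof.* Let $\tilde P_a$ have density proportional to $\exp f(a,a,h(a))$ with respect to the law of $\xi$. It is Gaussian with covariance $S_n^{-1}$, where $S_n$ is taken at $\delta=0$ and $b=a$. The inequality $|\xi_t|^2\le2|\eta_t|^2+2(a'x_{t-1})^2$ shows that $S_n^{-1}\le2\,\mathrm{Id}$.

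The mean of the log likelihood ratio $\ell$ under $\tilde P_a$ is continuous in $a$ and vanishes at $a=0$. It tends to infinity with $|a|$, by (2.10), because the largest eigenvalue of $S_n$ does. So we can choose $a$ to make this mean equal to $s$. Note that $s\ge I_n(2)\ge1$.

By Lemma 2(ii), $\ell\le f(a,a,h(a))$. Lemma 4 then gives

$$P\{f(a,a,h(a))>s\}\ge c_*s^{-2}e^{-s}.$$

If this event occurs and $J\le s+d$, Lemma 1(ii) yields $I_n(\max\{D_n,0\})>s-54d=I_n(u)$. $\square$

## 3. An expression for the tail of the NPE

It remains to control $\Lambda$ and $P(\mathcal G_R^c)$. For fixed $a$, put

$$g_k=\operatorname{var}(a'x_k),\qquad \tau_k=g_1+\dots+g_k,$$

so that $\tau_n=|a|_\Gamma^2$. We use two standard estimates. If $kr\le n-1$ and $\lambda>0$, then

$$E\exp(-\lambda|a|_A^2/2)\le(1+\lambda\tau_r)^{-k/2}. \tag{3.1}$$

Indeed, given the past, a block of $r$ consecutive values of $a'x_t$ is Gaussian with a covariance matrix of trace $\tau_r$. Each of $k$ successive blocks therefore contributes a factor of at most $(1+\lambda\tau_r)^{-1/2}$. This is a version of the block small-ball argument of [16].

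Next, a nonnegative Gaussian quadratic form $X$ with mean one satisfies $Ee^{X/4}\le\sqrt2$. Hence

$$P\{\operatorname{tr}(\Gamma^{-1}A_+)>4ps\}\le2e^{-s}. \tag{3.2}$$

Under (R), the letters $C$ and $\gamma$ denote positive constants depending only on $p$ and $q$. The value of $C$ may change from line to line.

**Lemma 6.** *Assume (R) and $n>4pq$. Then $A$ is almost surely invertible, and:*

*(i) $\Lambda(\tau)\le q\log(1+C\tau)$;*

*(ii) for each $s\ge1$ there is an $R\ge1$ with $\log R\le C\{\log(2s)+s/n\}$ and $P(\mathcal G_R^c)\le4e^{-s}$.*

*Proof.* Let $\psi_j=\Psi_j'a$, so that $g_k=\sum_{j<k}|\psi_j|^2$. The coefficients of the characteristic polynomial of $\Phi^r$ are bounded in modulus by binomial coefficients. The Cayley–Hamilton theorem therefore gives

$$|\psi_{j+qr}|^2\le4^q\sum_{i=0}^{q-1}|\psi_{j+ir}|^2,\qquad j\ge0,\ r\ge1.$$

Taking $r=1$ shows that $g_q>0$ for $a\neq0$, so $\Gamma>0$.

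For $k\ge q$, take $r=\lfloor k/q\rfloor\ge k/(2q)$ and sum over $k-qr\le j<k-(q-1)r$. This gives $g_{k+r}\le(1+4^q)g_k$, and $2q$ such steps give $g_{2k}\le Cg_k$. For $k\ge2q$ it follows that $\tau_{2k}\le2kg_{2k}\le Ck\,g_{\lceil k/2\rceil}\le C\tau_k$. Consequently

$$\tau_N\le(2N/k)^\gamma\tau_k,\qquad N\ge k\ge2q. \tag{3.3}$$

The matrix $H_a$ has rank at most $q$, and $\operatorname{tr}(H_aH_a')\le\tau_{2n}\le C\tau_n$. This proves (i).

For (ii), change coordinates so that $\Gamma=\mathrm{Id}$. Set

$$k=\min\Big\{\lceil s\rceil+2p,\Big\lfloor\frac{n-1}{2q}\Big\rfloor\Big\},\quad r=\Big\lfloor\frac{n-1}k\Big\rfloor,\quad \epsilon=\frac{e^{-4s/k}}{144\,ps\,(8k)^{2\gamma}} .$$

Then $k\ge2p$ and $r\ge\max\{2q,n/(4k)\}$. For a unit vector $a$, (3.3) gives $\tau_r\ge(8k)^{-\gamma}$. By (3.1) with $\lambda=1/\epsilon$,

$$P(|a|_A^2\le\epsilon)\le2\{\epsilon(8k)^\gamma\}^{k/2}.$$

The unit sphere has a net of mesh $\{\epsilon/(16ps)\}^{1/2}$ with at most $(144ps/\epsilon)^{p/2}\le(144ps/\epsilon)^{k/4}$ points. If $\operatorname{tr}A_+\le4ps$ and $\lambda_{\min}(A)\le\epsilon/4$, then some point of this net has $|a|_A^2\le\epsilon$. The probability of this is at most

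$$2\{144\,ps\,\epsilon\,(8k)^{2\gamma}\}^{k/4}=2e^{-s}.$$

Together with (3.2), this proves (ii) with $R=4/\epsilon$, because $k\le Cs$ and $s/k\le1+Cs/n$. Letting $s\to\infty$ shows that $A$ is almost surely invertible. $\square$

We can now establish (1.5).

**Theorem 1.** *Assume (1.1), (1.2) and (R). There is a constant $C$, depending only on $p$ and $q$, such that for all $u\ge2$ and $n\ge C\log u$,*

$$u^{-C}e^{-I_n(u)}\le P(|D_n|>u)\le u^Ce^{-I_n(u)}.$$

*The upper bound holds for all $u\ge2$ as soon as $n>4pq$.*

*Proof.* Fix $s\ge1$ and take $R$ from Lemma 6. Apply Lemma 3 at $s+i$ with $\delta=1/(s+i)$, and sum over $i\ge0$. In view of Lemma 6(i),

$$P(J>s)\le4e^{-s}+\sum_{i\ge0}\{CR(s+i)\}^Ce^{-s-i}\le\exp[-s+C\{\log(2s)+s/n\}]. \tag{3.4}$$

Take $s=I_n(u)$. Then $1\le s\le u$, and $s/n\le C\log u$ by (2.4). The upper bound follows from Lemma 1(i).

For the lower bound, let $d=C_1\log u$ with $C_1\ge1$, and suppose that $n\ge48d$ and $n>4pq$. Put $s=I_n(u)+54d$. Then $s+d\le56C_1u$ and $(s+d)/n\le C\log u$, with $C$ independent of $C_1$. By (3.4),

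$$s^2e^sP(J>s+d)\le\exp\{-C_1\log u+C\log u+C\log C_1\}.$$

For a sufficiently large $C_1=C_1(p,q)$, the right side is at most $c_*/2$ for all $u\ge2$. Lemma 5 then gives $P(D_n>u)\ge c_*s^{-2}e^{-s}/2$, which is of the required form. $\square$

**Corollary 1.** *Assume (R), and let $u_\alpha$ be the $1-\alpha$ quantile of $|D_n|$. If $n\ge C$ and $2\le\log(1/\alpha)\le\sqrt n$, then*

$$|u_\alpha-\log(1/\alpha)|\le C\log\log(1/\alpha).$$

*Proof.* Put $l=\log(1/\alpha)$. Apply Theorem 1 at $u=l\pm C_2\log l$ with $C_2$ large, and use $u-u^2/(4n)\le I_n(u)\le u$. If $l-C_2\log l<2$, the lower estimate follows from $u_\alpha\ge0$. $\square$

**Remark 2.** The matrices in (R) and the vector $\iota$ may depend on $n$. Roots approaching the unit circle from inside at any speed are therefore covered.

Explosive roots must be excluded. If $x_t=2x_{t-1}+\omega_t$ is independent of the disturbances, then $D_n/\sqrt n$ converges in law to $N(0,3)$.

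The constant must also depend on $q$. Let $n$ be even and let $x_t=\omega_t+\omega_{t-n/2}$ be independent of the disturbances, with $\omega_t=0$ for $t\le0$. Then $D_n$ converges in law to $\sqrt{4/3}$ times a product of two independent standard normals. Its tail exponent is $\sqrt3/2$ instead of $1$.

We have not optimized $C$, and we do not treat deterministic regressors or nonzero initial values.

A regressor satisfying (U) need not have a finite dimensional state, but the same rate applies.

**Theorem 2.** *Assume (1.1), (1.2) and (U). If $u_n\to\infty$ and $u_n=O(n)$, then*

$$\log P(|D_n|>u_n)=-I_n(u_n)(1+o(1)).$$

*In particular, the left side is $-u_n(1+o(1))$ when $u_n=o(n)$.*

*Proof.* Constants may now depend on the filter. Take $\operatorname{var}(\omega_t)=1$ and $\psi_j=c_0+\dots+c_j$. Since $\psi_j$ has a nonzero limit, $\tau_r$ (for $a=1$) is of exact order $r^2$ for $r$ at least some $r_0$. Throughout, $n$ is large.

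We first show that for each $\epsilon>0$, uniformly in $n$,

$$\Lambda(\tau)\le\epsilon\sqrt\tau+C_\epsilon . \tag{3.5}$$

Choose $k$ with $\sum_{j>k}|c_j|\le\epsilon$. Split the matrix $(\psi_{t-i})_{n\le t\le2n,\,1\le i\le n}$ as $H^{(1)}+H^{(2)}$, according to whether the contributing $c_j$ has $j\le k$ or $j>k$.

The rows of $H^{(1)}$ with $t\ge n+k$ coincide. So $H^{(1)}$ has rank at most $k+1$, and its norm is at most $Cn$.

The matrix $H^{(2)}$ is a submatrix of the product of a matrix of norm at most $\epsilon$ and the lower triangular matrix of ones of order $2n$. The $i$th singular value of the latter is

$$\Big\{2\sin\frac{(2i-1)\pi}{8n+2}\Big\}^{-1}\le\frac{4n}i .$$

Subadditivity of the log determinant now gives

$$L(a)\le(k+1)\log(1+Ca^2n^2)+\sum_{i\ge1}\log(1+32\epsilon^2a^2n^2/i^2).$$

Since $\sum_i\log(1+x^2/i^2)\le\pi x$ for $x\geq 0$, and $a^2n^2\le C|a|_\Gamma^2$, we obtain (3.5) after rescaling $\epsilon$.

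Next fix $K_0$ and let $1\le s\le K_0n$. Use (3.1) with $k=\min\{\lceil s\rceil,\lfloor(n-1)/r_0\rfloor\}$ and $r=\lfloor(n-1)/k\rfloor$. Then $k\ge s/C$ and $\tau_r\ge n^2/(Cs^2)$. For $\lambda=C's^2/n^2$ with $C'$ large, the right side of (3.1) is at most $e^{-2s}$, and so $P(A\le2s/\lambda)\le e^{-s}$. With (3.2), this gives $P(\mathcal G_R^c)\le3e^{-s}$ for $R=Cs$.

Fix $\delta<1/7$. By (3.5), $\Lambda(16Rs'/\delta)\le\delta s'+C_\delta$ for all $s'\ge s$. Summing (2.9) over $s'=s,s+1,\dots$ yields

$$P(J>s)\le C_\delta e^{-(1-7\delta)s},\qquad 1\le s\le K_0n. \tag{3.6}$$

Since $I_n(u_n)\to\infty$, the upper bound follows from Lemma 1(i).

For the lower bound, apply Lemma 5 with $d=\epsilon I_n(u_n)$, where $\epsilon$ is small enough that $d\le n/48$. Choose $\delta$ with $(1-7\delta)(1+55\epsilon)>1+54\epsilon$. By (3.6), the second term in (2.11) is negligible against the first. Letting $\epsilon\to0$ completes the proof. $\square$

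## 4. An asymptotic expression for the tail of the limit law

The roots and the correlation can still affect the factor in front of the exponential. We compute this factor for the limit law of a single integrated regressor.

Let $W$ and $W_2$ be independent standard Brownian motions. Put $\rho=\operatorname{corr}(\varepsilon_t,\omega_t)$, $\bar\rho=(1-\rho^2)^{1/2}$, $w=W(1)$, $\mathcal A=\int_0^1W^2dt$, and

$$U=\frac w{\sqrt{\mathcal A}},\quad T_1=\frac{w^2-1}{2\sqrt{\mathcal A}},\quad Z=\frac{\int_0^1W\,dW_2}{\sqrt{\mathcal A}},\quad T=\rho T_1+\bar\rho Z .$$

The variable $Z$ is standard normal and independent of $W$. Define

$$\Xi=UT,\qquad \Theta=T/\sqrt{\mathcal A}.$$

By (3.1) and (3.25) of [12], $D_n^2$ converges in law to $\Xi^2$, and $n(\hat\beta_n-\beta)$ converges in law to $\Theta$ times a constant free of $\rho$. These limits do not require Gaussian innovations.

Write $\mu=(1+w^2)/2$ and $\zeta=(U^2+T_1^2)^{1/2}$. Then

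$$\zeta=\mu/\sqrt{\mathcal A},\qquad 1/\sqrt{\mathcal A}=\zeta-T_1,\qquad w=U/(\zeta-T_1). \tag{4.1}$$

**Lemma 7.** *(i) $Ee^{t\zeta^2}<\infty$ for $t<1/2$.*

*(ii) The density of $(U,T_1)$ with respect to the standard bivariate normal law is $2(1+w^2)^{1/2}(1+o(1))$ as $\zeta\to\infty$, uniformly for bounded $w$.*

*Proof.* Let $\varphi(w,a)$ be the joint density of $(W(1),\mathcal A)$. We use the classical formula (see [7])

$$\mathcal L(\lambda,w):=\int_0^\infty e^{-\lambda^2a/2}\varphi(w,a)\,da=\Big(\frac{\lambda}{2\pi\sinh\lambda}\Big)^{1/2}\exp\Big(-\frac{w^2\lambda\coth\lambda}2\Big).$$

For $\lambda>0$ it gives $\mathcal L\le(1+2\lambda)^{1/2}e^{-\lambda\mu}$. The event $\zeta>x$ is the event $\mathcal A<\mu^2/x^2$. Apply Markov's inequality with $\lambda=x^2/\mu$ for each $|w|\le x$. This gives

$$P(\zeta>x)\le2x(1+4x^2)^{1/2}e^{-x^2/2}+P(|w|>x),$$

which proves (i).

For (ii), write $\mathcal L=(\lambda/\pi)^{1/2}e^{-\lambda\mu}\mathcal R$, where

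$$\mathcal R=(1-e^{-2\lambda})^{-1/2}\exp\{-w^2\lambda/(e^{2\lambda}-1)\}$$

is analytic for $\operatorname{Re}\lambda>0$. Invert the Laplace transform in $\lambda^2/2$. With $\lambda_0=\mu/a$, move the contour from $\operatorname{Re}\lambda^2=\lambda_0^2$ to $\operatorname{Re}\lambda=\lambda_0$. This is permitted because the integrand decays exponentially between the two curves: through $e^{a\lambda^2/2}$ when $\operatorname{Re}\lambda\le|\lambda|/2$, and through $e^{-\lambda\mu}$ otherwise. We obtain

$$\varphi(w,a)=\frac{e^{-\mu^2/(2a)}}{2\pi^{3/2}\sqrt a}\int_{-\infty}^{\infty}e^{-x^2/2}\lambda^{3/2}\mathcal R\,dx,\qquad\lambda=\frac\mu a+\frac{ix}{\sqrt a}.$$

For bounded $w$ and $a\to0$, we have $\lambda/\lambda_0\to1$ and $\mathcal R\to1$, while $|\lambda/\lambda_0|^{3/2}|\mathcal R|\le Ce^{C|x|}$. By dominated convergence, uniformly for bounded $w$,

$$\varphi(w,a)\sim\frac{\mu^{3/2}}{\sqrt2\,\pi a^2}\,e^{-\mu^2/(2a)} .$$

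By (4.1), the map $(w,a)\mapsto(U,T_1)$ is one to one, and its Jacobian is $\mu/(2a^2)$. The density of $(U,T_1)$ is therefore asymptotic to $\pi^{-1}(1+w^2)^{1/2}e^{-\zeta^2/2}$. $\square$

**Theorem 3.** *For $-1\le\rho\le1$, as $u\to\infty$,*

$$P(|\Xi|>u)\sim\kappa(\rho)\sqrt{\frac2{\pi u}}\;e^{-u},\qquad\kappa(\rho)=2\Big(1+\rho^2+\sqrt{1+\rho^2}\Big)^{1/2}, \tag{4.2}$$

*whereas*

$$\log P(|\Theta|>u)\sim-\frac u{2(1+|\rho|)}. \tag{4.3}$$

*Proof.* The law of $\Xi$ is symmetric, so it suffices to treat $\{\Xi>u\}$.

We first discard two events. If $|w|>24$, then $|U|\le\zeta/12$, and so $|\Xi|\le(\zeta^2+Z^2)/8$. By Lemma 7(i) with $t=1/4$, this case contributes $O(e^{-2u})$. If $\zeta\le\zeta_0$ for a fixed $\zeta_0$, then $|\Xi|\le\zeta_0(\zeta_0+|Z|)$, which has a Gaussian tail. On the remaining event, the density ratio in Lemma 7(ii) is bounded once $\zeta_0$ is large.

Let $P_0$ be the standard normal law for $(U,T_1,Z)$. Under $P_0$, the variables $U$, $T$ and $T^\perp=\bar\rho T_1-\rho Z$ are independent standard normal. The product $UT$ has the Bessel density $K_0(|x|)/\pi$, so

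$$P_0(UT>u)\sim(2\pi u)^{-1/2}e^{-u}.$$

Conditionally on $UT>u$, the vector $(U,T,T^\perp)/\sqrt u$ concentrates at the points of least norm in $\{UT\ge1\}$. These are $\pm(1,1,0)$, and by symmetry each receives mass $1/2$. There $(U,T_1)=\pm(1,\rho)$, and (4.1) gives $w=w_\pm=\rho\pm\sqrt{1+\rho^2}$. By Lemma 7(ii) and bounded convergence,

$$\frac{P(\Xi>u)}{P_0(UT>u)}\to\sqrt{1+w_+^2}+\sqrt{1+w_-^2}=\kappa(\rho).$$

This proves (4.2).

By (4.1), $\Theta=T(\zeta-T_1)$, and so

$$|\Theta|\le2\zeta(|\rho|\zeta+\bar\rho|Z|)\le(1+|\rho|)(\zeta^2+Z^2).$$

Lemma 7(i) gives the upper bound in (4.3).

Both inequalities become equalities along a ray on which $U=0$ and $T_1<0$, so that $w=0$. Hence the open set $\{|\Theta|>1,\ |w|<1\}$ in $(U,T_1,Z)$-space contains small balls on which $\zeta$ is bounded away from zero and $\zeta^2+Z^2$ is arbitrarily close to $1/(1+|\rho|)$. Dilating such a ball by $\sqrt u$ and applying Lemma 7(ii) gives the lower bound. $\square$

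For $\rho=1$, $\Theta$ has the Dickey–Fuller law, and (4.3) is contained in the sharper Theorem 3.6 of Bercu, Coutin and Savy [4]. We include general $\rho$ for comparison with (4.2).

For a single stable Gaussian regressor, the limit of $D_n$ is a product of two independent standard normals. Its tail is (4.2) with $\kappa$ replaced by $1$. A unit root thus multiplies the probability of a large prediction error by a constant. This constant increases from $2\sqrt2\doteq2.83$ at $\rho=0$ to $2(2+\sqrt2)^{1/2}\doteq3.70$ at $|\rho|=1$.

It follows that the law of $\Xi$ does depend on the correlation, so the invariance of $E\Xi^2$ found in [12] does not come from an identity in distribution. The contrast between prediction and estimation drawn there nevertheless persists in the tails. As $|\rho|$ goes from $0$ to $1$, the extreme quantiles of $|\Theta|$ are asymptotically doubled, while those of $|\Xi|$ are only shifted by $\log\{\kappa(1)/\kappa(0)\}\doteq0.27$.
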